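# Sharp Lower Bounds for Composition Operators on Harmonic Bloch Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be an analytic self-map of the disk with $\varphi(0)=0$ and with $C_\varphi$ bounded on the harmonic $\alpha$-Bloch space. Suppose that $\varphi$ maps the set where its weighted derivative is at least $c\in(0,1]$ onto an $r$-net. For each fixed $\alpha>0$ and $0<r<1$ we find the exact order in $c$ of the best lower bound for $C_\varphi$. It is $1$ for $\alpha<1$, it is $c$ for $\alpha>1$, and it is $c^{N(r)}$ for $\alpha=1$, where $N(r)$ is an integer defined by the branch points of Bloch functions. We compute $N(r)$ on nine intervals and show that it grows like $1/(1-r)$. For $\alpha<1$ we also prove that a bounded composition operator with non-constant symbol has closed range exactly when the closure of the image of the symbol contains the unit circle.

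*Key words and phrases.* Composition operator, harmonic Bloch space, closed range, net, sampling set.

*2020 Mathematics Subject Classification.* Primary: 47B33. Secondary: 30H30.

## 1. Introduction and Preliminaries

Write $D=\{z:|z|<1\}$ and put
$$\sigma_a(z)=\frac{a-z}{1-\bar az},\qquad \rho(z,a)=|\sigma_a(z)|,\qquad d(z,a)=\operatorname{artanh}\rho(z,a).$$
Thus $d$ is the hyperbolic distance with length element $|dz|/(1-|z|^2)$. Balls and geodesics refer to $d$.

Every harmonic function on $D$ has the form $f=h+\bar g$ with $h,g$ analytic. For $\alpha>0$, it belongs to $HB(\alpha)$ when
$$|||f|||_\alpha=\sup_{z\in D}(1-|z|^2)^\alpha\big(|h'(z)|+|g'(z)|\big)<\infty .$$
The norm of this Banach space is $|f(0)|+|||f|||_\alpha$.

Throughout, $\varphi$ is an analytic self-map of $D$, $C_\varphi f=f\circ\varphi$, and $0<c\le1$, $0<r<1$. Following [11], we set
$$\tau_{\varphi,\alpha}(z)=\frac{(1-|z|^2)^\alpha|\varphi'(z)|}{(1-|\varphi(z)|^2)^\alpha},\qquad G_{c,\alpha}=\varphi\big(\{z:\tau_{\varphi,\alpha}(z)\ge c\}\big).$$
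When $\alpha=1$ we write $\tau_\varphi$ and $G_c$. The Schwarz–Pick lemma gives $\tau_\varphi\le1$ and
$$1-|\varphi(z)|\ge\tfrac12(1-|\varphi(0)|)(1-|z|). \tag{1.1}$$

A set $G\subset D$ is an *$r$-net* if each $z\in D$ satisfies $\rho(z,w)<r$ for some $w\in G$. With $\le$ in place of $<$, we call $G$ *$r$-dense*. It is *sampling* for $HB(\alpha)$ if restricting the supremum in $|||f|||_\alpha$ to $G$ gives an equivalent seminorm.

**Definition 1.1.** The lower bound of $C_\varphi$ is
$$b_\alpha(\varphi)=\inf\{|||f\circ\varphi|||_\alpha: f\in HB(\alpha),\ |||f|||_\alpha=1\}.$$
Let $m_\alpha(c,r)$ be the infimum of $b_\alpha(\varphi)$ over all $\varphi$ such that $\varphi(0)=0$, $C_\varphi$ is bounded on $HB(\alpha)$, and $G_{c,\alpha}$ is an $r$-net. The identity map shows that $m_\alpha(c,r)\le1$.

**Definition 1.2.** For analytic $h$, let $Z_n(h)=\{w:h^{(j)}(w)=0\text{ for }1\le j<n\}$, so that $Z_1(h)=D$. Let $N(r)$ be the supremum of the integers $n\ge1$ such that $Z_n(h)$ is $r$-dense for some analytic $h$ with $|||h|||_1=1$.

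Esmaeili, Estaremi and Ebadian [11] proved that closed range on $HB(\alpha)$ forces some $G_{c,\alpha}$ to be a net. Their sufficient condition asks that $G_{c,\alpha}$ contain a whole annulus. We determine how much the net condition alone gives.

For $\alpha=1$, Ghatage, Yan and Zheng [12] showed that a net with $r<1/4$ gives boundedness from below on analytic functions, and the connection with sampling sets was made in [13]. Chen, Hamada and Zhu [9] proved $b_1(\varphi)\ge(1-3\sqrt3\,r/2)\,c$ for $r<2\sqrt3/9$. Pluriharmonic versions appear in [14] and in the work of Ahamed and Allu [1], which treats all $\alpha>0$ and, in the disk, $r<1/\sqrt3$.

For analytic functions and $\alpha\ge1$, boundedness from below was characterized by Chen [7] and by Chen and Gauthier [8]; see also [3] and the survey [18]. We claim no novelty for the qualitative sufficiency of a net in that range. We have not found the corresponding statement for $\alpha<1$ and arbitrary $r$ in the literature.

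In Section 2 we prove that, for all $0<c\le1$ and $0<r<1$,
$$m_\alpha(c,r)\asymp\begin{cases}1,&0<\alpha<1,\\ c^{N(r)},&\alpha=1,\\ c,&\alpha>1,\end{cases} \tag{1.2}$$
with constants depending only on $\alpha$ and $r$. The exponent for $\alpha=1$ therefore jumps with $r$. For example:

| Range of $r$ | Order of $m_1(c,r)$ |
|---|---|
| $0<r\le1/\sqrt3$ | $c$ |
| $0.6051\le r\le0.7071$ | $c^2$ |
| $0.7295\le r\le0.7745$ | $c^3$ |
| $0.7929\le r\le0.8164$ | $c^4$ |

So on $HB(1)$ a bound linear in $c$ fails for $r\ge0.6051$, while for every other $\alpha$ it holds for all $r<1$. We do not obtain a closed formula for $N(r)$ at every $r$, and the lower constants in (1.2) come from compactness arguments. For $\alpha=1$, Theorem 2.6 adds estimates that are uniform in $r$.

We recall two results for later use.

**Theorem 1.1** ([11, Theorems 2.1 and 2.9]). *Let $\alpha>0$. Then $C_\varphi$ is bounded on $HB(\alpha)$ if and only if $\sup_D\tau_{\varphi,\alpha}<\infty$. If $\varphi$ is non-constant and $C_\varphi$ is bounded with closed range, then $G_{c,\alpha}$ is an $r$-net for some $c$ and $r$.*

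The second is Landau's theorem, in the form that follows from Schottky's theorem and Cauchy's estimate.

**Theorem 1.2** ([10, Chapter XII]). *There is an absolute constant $L$ such that $|g'(0)|\le L$ whenever $g$ is analytic in $D$, omits $0$ and $1$, and satisfies $|g(0)|\le2$.*

## 2. Main Results

We treat $\alpha\ne1$ first and $\alpha=1$ afterwards. In both cases it is enough to work with analytic functions.

**Lemma 2.1.** *The number $b_\alpha(\varphi)$ is unchanged if the infimum is taken over analytic functions only. If $\varphi$ is non-constant and $C_\varphi$ is bounded, then $C_\varphi$ has closed range if and only if $b_\alpha(\varphi)>0$.*

*Proof.* We have $|||h+\bar g|||_\alpha=\sup_{|\theta|=1}|||h+\theta g|||_\alpha$. Applying this to $f$ and to $f\circ\varphi$ proves the first assertion.

For non-constant $\varphi$ the operator is injective, so it has closed range exactly when it is bounded below. The norm of $C_\varphi f$ is $|f(\varphi(0))|+|||f\circ\varphi|||_\alpha$, and $|f(\varphi(0))|+|||f|||_\alpha$ is an equivalent norm on $HB(\alpha)$. Hence $b_\alpha(\varphi)>0$ is sufficient. Testing on $f-f(\varphi(0))$ shows that it is necessary. □

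The next lemma says that a function cannot be nearly constant along a curve close to a point where its seminorm is nearly attained.

**Lemma 2.2.** *Given $\alpha,T>0$, there is $\kappa>0$ with the following property. Let $h$ be analytic with $|||h|||_\alpha\le1$ and $(1-|a|^2)^\alpha|h'(a)|\ge1/2$. Let $\Gamma$ be a curve in $\{w:d(w,a)\le T\}$ whose endpoints are at $d$-distance at least $1$. Then*
$$\operatorname{diam}h(\Gamma)\ge\kappa(1-|a|^2)^{1-\alpha}.$$

*Proof.* Put $g=(1-|a|^2)^{\alpha-1}(h\circ\sigma_a-h(a))$. Then
$$g(0)=0,\qquad|g'(0)|\ge\tfrac12,\qquad|g'(\zeta)|\le\frac{|1-\bar a\zeta|^{2\alpha-2}}{(1-|\zeta|^2)^\alpha},$$
so these functions form a normal family.

If the assertion fails, there are such functions $g_j$ and curves $\Gamma_j\subset\{d(\cdot,0)\le T\}$ of $d$-diameter at least $1$ with $\operatorname{diam}g_j(\Gamma_j)\to0$. Along a subsequence, $g_j\to g$ locally uniformly, and $\Gamma_j$ converges in the Hausdorff metric to a continuum of $d$-diameter at least $1$. The function $g$ is constant on this continuum, hence on $D$. This contradicts $|g'(0)|\ge1/2$. □

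We can now settle the case $\alpha\ne1$.

**Theorem 2.1.** *For $\alpha\ne1$ and $0<r<1$ there is $A=A(\alpha,r)>0$ such that the following hold.*

a) *If $\alpha<1$ and $\varphi(D)$ is an $r$-net, then $b_\alpha(\varphi)\ge A(1-|\varphi(0)|)^{1-\alpha}$. In particular, $A\le m_\alpha(c,r)\le1$.*

b) *If $\alpha>1$ and $G_{c,\alpha}$ is an $r$-net, then $b_\alpha(\varphi)\ge Ac$. Moreover, $Ac\le m_\alpha(c,r)\le(8\alpha)^\alpha c/r$.*

*Proof.* Put $R=\operatorname{artanh}r$ and $T=2R+2$. Let $h$ be analytic with $|||h|||_\alpha=1$, and let $\varepsilon=|||h\circ\varphi|||_\alpha$, which we may assume finite. Choose $a$ with $(1-|a|^2)^\alpha|h'(a)|\ge1/2$.

Prolong a geodesic from $\varphi(0)$ through $a$ to a point $a'$ with $d(a,a')=R+1$. The net contains a point $w_0=\varphi(z_0)$ with $d(w_0,a')<R$. In case b) we choose $z_0$ with $\tau_{\varphi,\alpha}(z_0)\ge c$. Then $d(w_0,\varphi(0))>1$ and $d(w_0,a)<2R+1$.

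Let $z_1$ be the last point of the segment $[0,z_0]$ with $d(\varphi(z_1),w_0)=1$. Lemma 2.2 applies to $\Gamma=\varphi([z_1,z_0])$ and gives
$$\kappa(1-|a|^2)^{1-\alpha}\le\operatorname{diam}h(\Gamma)\le\varepsilon\int_{|z_1|}^{|z_0|}\frac{dx}{(1-x)^\alpha}. \tag{2.1}$$
We also have
$$e^{-2T}\le\frac{1-|w|^2}{1-|a|^2}\le e^{2T},\qquad w\in\Gamma. \tag{2.2}$$

a) By (1.1), the integral in (2.1) is at most
$$\frac{(1-|z_1|)^{1-\alpha}}{1-\alpha}\le\frac1{1-\alpha}\left(\frac{2(1-|\varphi(z_1)|^2)}{1-|\varphi(0)|}\right)^{1-\alpha}.$$
Now (2.1) and (2.2) give the claim.

b) Since $\tau_\varphi\le1$,
$$c\le\tau_{\varphi,\alpha}(z_0)\le\left(\frac{2(1-|z_0|)}{1-|w_0|^2}\right)^{\alpha-1}.$$
The integral in (2.1) is therefore at most
$$\frac{(1-|z_0|)^{1-\alpha}}{\alpha-1}\le\frac{2^{\alpha-1}}{(\alpha-1)c}(1-|w_0|^2)^{1-\alpha}.$$
By (2.1) and (2.2), $\varepsilon\ge Ac$.

The upper bound follows from $m_\alpha\le1$ when $c>2^{-\alpha}r$. Otherwise, let $n\ge2$ be the largest integer with $c\le n^{1-\alpha}r/2$, so that $n^{1-\alpha}<2^\alpha c/r$. For $\varphi(z)=z^n$ we have $\tau_{\varphi,\alpha}\le\tau_\varphi\le1$ and
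$$\tau_{\varphi,\alpha}(z)=\frac{n|z|^{n-1}}{(1+|z|^2+\dots+|z|^{2n-2})^\alpha}\ge n^{1-\alpha}|\varphi(z)|.$$
Thus $C_\varphi$ is bounded, and $G_{c,\alpha}$ contains the $r$-net $\{r/2\le|w|<1\}$. Testing on $f(z)=z$ gives
$$b_\alpha(\varphi)\le n2^\alpha\sup_{y>0}y^\alpha e^{-(n-1)y}\le(4\alpha)^\alpha n^{1-\alpha}\le(8\alpha)^\alpha c/r.\qquad\square$$

For $\alpha<1$, part a) lets us replace the annulus condition of [11] by a condition on the image alone.

**Theorem 2.2.** *Let $0<\alpha<1$, let $\varphi$ be non-constant, and let $C_\varphi$ be bounded on $HB(\alpha)$. The following are equivalent.*

a) *$C_\varphi$ has closed range.*

b) *$\varphi(D)$ is an $r$-net for some $r<1$.*

c) *The closure of $\varphi(D)$ contains $\partial D$.*

*Proof.* Theorem 1.1 gives a) ⇒ b). Theorem 2.1 and Lemma 2.1 give b) ⇒ a). Every net accumulates at every point of $\partial D$, so b) ⇒ c).

Assume c), and put $K=\sup_D\tau_{\varphi,\alpha}<\infty$. Since $|\varphi'(z)|\le K(1-|z|)^{-\alpha}$, the map $\varphi$ extends continuously to $\overline D$. Given $\eta\in\partial D$, choose $\zeta\in\partial D$ with $\varphi(\zeta)=\eta$.

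The function $v(t)=1-|\varphi(t\zeta)|^2$ is positive on $[0,1)$, tends to $0$ at $1$, and satisfies $|v'|\le2Kv^\alpha(1-t)^{-\alpha}$. Integrating $(v^{1-\alpha})'$ over $(t,1)$ gives $v(t)\le M(1-t)$ with $M=(2K)^{1/(1-\alpha)}$. Hence $|\varphi'(t\zeta)|\le KM^\alpha$, and
$$|\varphi(t\zeta)-t\eta|\le(KM^\alpha+1)(1-t).$$
By (1.1), the quantity
$$\sinh^2d(\varphi(t\zeta),t\eta)=\frac{|\varphi(t\zeta)-t\eta|^2}{(1-|\varphi(t\zeta)|^2)(1-t^2)}$$
is bounded independently of $t$ and $\eta$. This proves b). □

From now on $\alpha=1$. For analytic $h$ and $n\ge1$, put
$$U_h(w)=(1-|w|^2)|h'(w)|,\qquad J_nh(w)=\max_{1\le j\le n}\frac{|(h\circ\sigma_w)^{(j)}(0)|}{j!}.$$
Then $J_1h=U_h$, and $J_nh$ vanishes exactly on $Z_{n+1}(h)$. If $\gamma$ is an automorphism of $D$, then $\gamma\circ\sigma_w$ and $\sigma_{\gamma(w)}$ differ by a rotation of the variable, so $J_n(h\circ\gamma)=(J_nh)\circ\gamma$. We shall also use
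$$U_{h\circ\varphi}=\tau_\varphi\cdot(U_h\circ\varphi),\qquad|h(z)-h(w)|\le|||h|||_1\,d(z,w).$$

The following lemma uses Beurling's method of taking limits of translates, as adapted to the disk by Seip [17].

**Lemma 2.3.** *Let $h_j$ be analytic with $|||h_j|||_1=1$, and let $\Lambda_j$ be $r_j$-dense, where $r_j\to r<1$. If $\sup_{\Lambda_j}J_nh_j\to0$, then there is an analytic $h$ with $|||h|||_1=|h'(0)|=1$ such that $Z_{n+1}(h)$ is $r$-dense.*

*Proof.* Choose $a_j$ with $U_{h_j}(a_j)\to1$. Replace $h_j$ by $h_j\circ\sigma_{a_j}-h_j(a_j)$ and $\Lambda_j$ by $\sigma_{a_j}(\Lambda_j)$. The hypotheses are preserved. By Montel's theorem we may assume that $h_j\to h$ locally uniformly, and then $|||h|||_1=|h'(0)|=1$.

Given $z\in D$, choose $w_j\in\Lambda_j$ with $\rho(z,w_j)\le r_j$. Along a subsequence, $w_j\to w$ with $\rho(z,w)\le r$, and $h_j\circ\sigma_{w_j}\to h\circ\sigma_w$ locally uniformly. Thus $J_nh(w)=0$. □

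Next we estimate $N(r)$. The upper estimate uses the maximum principle argument behind the distortion theorems of Bonk [6] and of Liu and Minda [15], which goes back to Ahlfors [2]. The lower estimate uses the triangle function of Ahlfors and Grunsky [5] and its higher order versions, considered by Minda [16].

**Theorem 2.3.** *The function $N$ is finite, non-decreasing and right-continuous. Put*
$$s=\frac{1+r^2}{1-r^2},\qquad s_n=\frac1{\sqrt3}\cot\frac\pi{6n}.$$
*Then $N(r)<s$, and $N(r)\ge n$ whenever $s\ge s_n$. Consequently,*
$$\left\lfloor\frac{\pi s}{2\sqrt3}\right\rfloor\le N(r)<s, \tag{2.3}$$
*and $N(r)=n$ for $s_n\le s\le n+1$. This range has positive length for $n=1,\dots,9$.*

*Proof.* Suppose that $Z_n(h)$ is $r$-dense, $|||h|||_1=1$, and $n\ge s$. Then $n\ge2$ and
$$r\le t:=\sqrt{\frac{n-1}{n+1}}.$$
By Lemma 2.3, applied to a constant sequence, we may assume $|h'(0)|=1$.

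Choose $\lambda\in Z_n(h)$ with $|\lambda|\le r$, and put $g=h\circ\sigma_\lambda$. Then $g'(\zeta)=\zeta^{n-1}H(\zeta)$ with $H$ analytic, and $U_g\le1=U_g(\lambda)$.

The function $p(x)=x^{n-1}(1-x^2)$ increases strictly on $[0,t]$, and $p'(t)=0$. The maximum principle gives $|H|\le1/p(t)$ on $|\zeta|\le t$. Since $1=p(|\lambda|)|H(\lambda)|$, it follows that $|\lambda|=t$ and $|H(\lambda)|=1/p(t)$.

Now $U_g(\zeta)=p(|\zeta|)|H(\zeta)|$ has a maximum at $\lambda$, and $p'(t)=0$. So the radial derivative of $|H|$ vanishes at $\lambda$. Hopf's boundary lemma, applied to $\operatorname{Re}(H/H(\lambda))$ on $|\zeta|\le t$, shows that $H$ is constant. Then $Z_n(g)=\{0\}$, which is not $r$-dense. This contradiction proves $N(r)<s$.

Monotonicity is clear. If $r_j\downarrow r$ and $N(r_j)\ge n\ge2$, then Lemma 2.3, applied with $J_{n-1}$, gives $N(r)\ge n$. Hence $N$ is right-continuous.

For the lower estimate we may assume $n\ge2$. Let $\Delta$ be a hyperbolic equilateral triangle with angles $\pi/(3n)$. Map it conformally onto a Euclidean equilateral triangle, with vertices going to vertices. The reflected copies of $\Delta$ tile $D$, with $6n$ copies around each vertex. The corresponding $6n$ Euclidean reflections compose to the identity. So Schwarz reflection extends the map to an analytic function $h$ on $D$.

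At each vertex, $h$ multiplies angles by $n$, so every vertex lies in $Z_n(h)$. The continuous function $U_h$ is invariant under the reflections and $\Delta$ is compact. Hence $0<|||h|||_1<\infty$, and we may normalize $h$.

The medians divide $\Delta$ into six right triangles with acute angles $\pi/3$ and $\pi/(6n)$. Their hypotenuse has $d$-length $R_n$, where
$$\cosh2R_n=\cot\frac\pi3\,\cot\frac\pi{6n}=s_n.$$
Thus every point of $D$ lies within distance $R_n$ of a vertex. Since $\cosh(2\operatorname{artanh}r)=s$, the set $Z_n(h)$ is $r$-dense when $s\ge s_n$.

The remaining assertions follow from $s_n<2\sqrt3\,n/\pi$, which is less than $n+1$ for $n\le9$. □

To turn information on $J_nh$ into a lower bound for $C_\varphi$, we need an elementary inequality of Remez type.

**Lemma 2.4.** *Given $n\ge1$ and $\eta>0$, there is $\kappa>0$ with the following property. Let $g$ be analytic with $g(0)=0$, $|||g|||_1\le1$ and $J_ng(0)\ge\eta$. If $0<t\le1/2$ and a connected set $\Gamma\subset D$ contains $0$ and a point of modulus at least $t$, then $\sup_\Gamma|g|\ge\kappa t^n$.*

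*Proof.* Write $g=\sum a_jz^j$. We have $|a_1|\le1$. For $j\ge2$, Cauchy's estimate for $g'$ on $|z|^2=1-1/j$ gives $|a_j|\le\sqrt e<2$. Hence the Taylor polynomial $P$ of degree $n$ satisfies $|g-P|\le4y^{n+1}$ on $|z|\le y\le1/2$.

Let $0<y\le t$. By connectedness there are $z_0,\dots,z_n\in\Gamma$ with $|z_i|=iy/n$. The points $z_i/y$ lie in $\overline D$ and are at least $1/n$ apart in the Euclidean metric. By Lagrange interpolation, each coefficient of $\zeta\mapsto P(y\zeta)$ has modulus at most $C_n\max_i|P(z_i)|$, where $C_n=(n+1)(2n)^n$. Therefore
$$\eta y^n\le C_n\Big(\sup_\Gamma|g|+4y^{n+1}\Big).$$
Taking $y=t\min\{1,\eta/(8C_n)\}$ gives $\sup_\Gamma|g|\ge\eta y^n/(2C_n)$. □

We now prove the lower half of (1.2) for $\alpha=1$.

**Theorem 2.4.** *For each $0<r<1$ there is $A(r)>0$ such that $b_1(\varphi)\ge A(r)c^{N(r)}$ whenever $G_c$ is an $r$-net.*

*Proof.* Put $n=N(r)$. By Lemma 2.3 and the maximality of $n$, there is $\eta=\eta(r)>0$ such that
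$$\sup_{w\in G}J_nh(w)>\eta \tag{2.4}$$
for every $r$-net $G$ and every analytic $h$ with $|||h|||_1=1$.

Given such an $h$, choose $w=\varphi(z_0)$ with $\tau_\varphi(z_0)\ge c$ and $J_nh(w)\ge\eta$. Put
$$\psi=\sigma_w\circ\varphi\circ\sigma_{z_0},\qquad g=h\circ\sigma_w-h(w),\qquad\Gamma=\psi(\{|z|\le1/2\}).$$
Since $\psi(0)=0$ and $|\psi'(0)|\ge c$, the connected set $\Gamma$ contains $0$ and a point of modulus at least $c/2$. Lemma 2.4 gives
$$\kappa(c/2)^n\le\sup_{|z|\le1/2}|g(\psi(z))|\le|||g\circ\psi|||_1\operatorname{artanh}\tfrac12\le|||h\circ\varphi|||_1.\qquad\square$$

The next theorem shows that this exponent is best possible for every $r$. The symbol is a covering map of a punctured disk. Such maps were used by Aleksandrov, Anderson and Nicolau [4] to control hyperbolic derivatives. Here the punctures have two spacings: about $c$ near the branch points of an extremal function, and $c^{N(r)}$ elsewhere.

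**Theorem 2.5.** *Let $0<r<1$ and $0<c\le\min\{1/30,r/5\}$. There is an analytic self-map $\varphi$ with $\varphi(0)=0$ such that $G_c$ is an $r$-net and*
$$b_1(\varphi)\le L(30c)^{N(r)},$$
*where $L$ is the constant of Theorem 1.2. Consequently, $m_1(c,r)\asymp c^{N(r)}$ for $0<c\le1$, with constants depending only on $r$.*

*Proof.* Put $n=N(r)$ and $R=\operatorname{artanh}r\ge5c$. Choose an analytic $h$ with $|||h|||_1=1$ such that $\Lambda=Z_n(h)$ is $r$-dense. Let
$$V=\{w:d(w,\Lambda)<12c\}.$$
Choose a maximal $4c$-separated set $E_0\subset V$ and a maximal $c^n$-separated set $E_1\subset D\setminus V$, with separation measured by $d$. The set $E=E_0\cup E_1$ is locally finite, so $\Omega=D\setminus E$ is a domain. Let $\varphi:D\to\Omega$ be a universal covering map.

*Step 1: $G_c$ is an $r$-net.* Let $z\in D$, and choose $\lambda\in\Lambda$ with $d(z,\lambda)\le R$. On the geodesic segment from $\lambda$ to $z$ there is a point $w'$ with $d(w',\lambda)\le5c$ and $d(z,w')\le R-5c$.

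If $d(w',E_0)\ge2c$, put $w=w'$. Otherwise, take $e\in E_0$ with $d(e,w')<2c$, and prolong a geodesic from $e$ through $w'$ to a point $w$ with $d(e,w)=2c$. In both cases
$$d(w,E_0)\ge2c,\qquad d(w,\Lambda)\le7c,\qquad d(z,w)<R.$$
The second inequality gives $d(w,E_1)\ge5c$. So the open ball of radius $2c$ about $w$ lies in $\Omega$, and $\varphi$ has an analytic inverse branch $\chi$ on it.

The Schwarz–Pick lemma, applied to $\zeta\mapsto\chi(\sigma_w(\zeta\tanh2c))$, gives $\tau_\varphi(\chi(w))\ge\tanh2c\ge c$. Hence $w\in G_c$ and $\rho(z,w)<r$.

*Step 2: an upper bound for $\tau_\varphi$.* Let $w=\varphi(z)$ and $0<t\le1/4$. Suppose that every point of the closed ball of radius $3t$ about $w$ is at distance less than $t$ from $E$. We claim that
$$\tau_\varphi(z)\le5Lt. \tag{2.5}$$

The map $\psi=\sigma_w\circ\varphi\circ\sigma_z$ fixes $0$ and omits $\sigma_w(E)$. By assumption, this set contains points $a,b$ with $d(0,a)<t$ and $2t<d(0,b)<4t$. Thus $|a|<t$ and
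$$t/2\le\tanh2t-\tanh t\le|b-a|\le5t.$$
Theorem 1.2 applies to $(\psi-a)/(b-a)$ and gives $|\psi'(0)|\le5Lt$, which is (2.5).

By maximality of $E_0$ and $E_1$, we may always take $t=4c$. If $d(w,\Lambda)\ge15c$, the closed ball of radius $3c^n$ about $w$ misses $V$, and we may take $t=c^n$.

*Step 3: the seminorm of $h\circ\varphi$.* For $\lambda\in\Lambda$, the function $(h\circ\sigma_\lambda)'$ vanishes to order at least $n-1$ at $0$, and it is bounded by $4/3$ on $|\zeta|\le1/2$. The Schwarz lemma gives
$$U_h(w)\le\tfrac43\big(2\rho(w,\lambda)\big)^{n-1}\qquad\text{for }\rho(w,\lambda)\le\tfrac12.$$
If $d(\varphi(z),\Lambda)<15c$, it follows from Step 2 that
$$U_{h\circ\varphi}(z)\le20Lc\cdot\tfrac43(30c)^{n-1}\le L(30c)^n.$$
At all other points, $U_{h\circ\varphi}(z)\le\tau_\varphi(z)\le5Lc^n$. Hence $b_1(\varphi)\le L(30c)^n$.

Finally, replace $\varphi$ by $\sigma_{\varphi(0)}\circ\varphi$. This leaves $b_1(\varphi)$ unchanged and moves $G_c$ by an isometry. The operator is bounded because $\tau_\varphi\le1$. The last assertion of the theorem follows from Theorem 2.4, using $m_1\le1$ for the remaining values of $c$. □

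This completes the proof of (1.2). It also identifies the range of $r$ in which a linear bound such as that of [9] can hold.

**Corollary 2.1.** *The number $r_*=\min\{r:N(r)\ge2\}$ satisfies*
$$0.5773\ldots=\frac1{\sqrt3}<r_*\le\frac1{\sqrt{1+\sqrt3}}=0.6050\ldots$$
*and has the following properties.*

a) *There is $A(r)>0$ such that $b_1(\varphi)\ge A(r)c$, for all $c$ and all $\varphi$ for which $G_c$ is an $r$-net, if and only if $r<r_*$.*

b) *For $r<r_*$, every $r$-net is sampling for $HB(1)$. For $r>r_*$, some $r$-net is not.*

*Proof.* By Theorem 2.3, $N(1/\sqrt3)=1$, and $N(r)=2$ when $s=s_2=1+2/\sqrt3$, that is, when $r^2=1/(1+\sqrt3)$. Right-continuity shows that the minimum exists and exceeds $1/\sqrt3$. Part a) follows from Theorems 2.4 and 2.5.

For $r<r_*$, inequality (2.4) is the sampling inequality for analytic functions. Applying it to $h+\theta g$, $|\theta|=1$, gives it for $h+\bar g$. For $r>r_*$, an $r_*$-dense set $Z_2(h)$ with $|||h|||_1=1$ is an $r$-net on which $h'$ vanishes. □

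Our last theorem lets $r$ vary. It shows that for fixed small $c$, the best lower bound on $HB(1)$ decays exponentially in $1/(1-r)$, and no faster.

**Theorem 2.6.** *There is an absolute constant $K$ such that $b_1(\varphi)\ge(c/2)^{K/(1-r)}$ whenever $G_c$ is an $r$-net. Moreover, for $0<c\le1/900$ and $1/2\le r<1$,*
$$(c/2)^{K/(1-r)}\le m_1(c,r)\le L\,c^{1/(6(1-r))}.$$

*Proof.* By (2.3), $N(r)\ge\max\{1,\lfloor0.9s\rfloor\}\ge0.45s\ge1/(3(1-r))$. Since $30c\le\sqrt c$ for $c\le1/900$, the upper bound follows from Theorem 2.5.

For the lower bound, let $h$ be analytic with $|||h|||_1=1$, and put $\varepsilon=|||h\circ\varphi|||_1>0$. Choose $a$ and $z_0$ with $U_h(a)\ge1/2$, $\tau_\varphi(z_0)\ge c$ and $\rho(a,\varphi(z_0))<r$. After composing with automorphisms and subtracting a constant, we may assume
$$a=z_0=0,\qquad w:=\varphi(0)\in[0,r),\qquad h(w)=0.$$
On $|\zeta|\le1/8$ we have $|h(\varphi(\zeta))|\le\varepsilon$ and, by the Schwarz lemma, $|\varphi(\zeta)-w|\le\frac27(1-w)$. By Cauchy's estimate, $|\varphi(\zeta)-w|\ge c(1-w)/8$ at some point of this disk.

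We first pass to a bounded function. For $u\in D$, put
$$z=\frac{1+3u}4,\qquad F(u)=\frac{(1-z)h(z)}M,\qquad M=2|h(0)|+2.$$
For these $z$ we have $|1-z|\le3/2$ and $1-|z|^2\ge|1-z|^2/3$. Therefore
$$|1-z|\,d(0,z)\le|1-z|\log\frac{\sqrt{12}}{|1-z|}<2,$$
and so $|F|\le1$. On the other hand, $\max_{|z|\le1/4}|h|\ge\max\{|h(0)|,1/8\}\ge M/18$. Hence $|F(u_1)|\ge1/24$ for some $u_1$ with $|u_1|\le2/3$.

Put $u_0=(4w-1)/3$, $\delta=1-u_0>1-r$ and $\ell=c\delta/8$. In the variable $u$, the image under $\varphi$ of a suitable radius of $|\zeta|\le1/8$ is a curve that starts at $u_0$, stays in $|u-u_0|\le2\delta/7$, and reaches $|u-u_0|=\ell$. Since $1-|u_0|\ge\delta/2$, on this curve
$$\delta/5\le1-|u|\le2\delta,\qquad|F(u)|\le\varepsilon.$$
For $0\le x\le\ell$, let $u(x)$ be the first point of the curve with $|u-u_0|=x$. The hitting time is monotone in $x$, so $u(x)$ is measurable.

Factoring out the Blaschke product over the zeros $a_j$ of $F$ gives
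$$-\log|F|=P+\sum_jq(\cdot,a_j),\qquad q(u,a)=\log\frac1{\rho(u,a)},$$
where $P\ge0$ is harmonic. We compare the mean of each term along the curve with its value at $u_1$.

Harnack's inequality gives $P(u(x))\le50\delta^{-1}P(u_1)$. For any $a\in D$,
$$q(u_1,a)\ge\tfrac12\big(1-\rho(u_1,a)^2\big)\ge\frac{1-|a|^2}{10}.$$

If $1-|a|\le\delta/10$, then $|u-a|\ge(1-|u|)/2$ on the curve, and
$$q(u,a)\le\frac{(1-|a|^2)(1-|u|^2)}{2|u-a|^2}\le\frac{20(1-|a|^2)}\delta\le\frac{200}\delta\,q(u_1,a).$$

If $1-|a|>\delta/10$, then $q(u_1,a)\ge\delta/100$. On the curve, $|1-\bar au|\le1-|u|^2+|u-a|$ gives $q(u,a)\le\log(1+4\delta/|u-a|)$. Since $|u(x)-a|\ge\big|x-|a-u_0|\big|$, we obtain
$$\frac1\ell\int_0^\ell q(u(x),a)\,dx\le\frac2\ell\int_0^{\ell/2}\log\Big(1+\frac{4\delta}x\Big)dx\le1+\log\frac{65}c\le\frac{100}\delta\Big(1+\log\frac{65}c\Big)q(u_1,a).$$

Adding these estimates gives
$$\log\frac1\varepsilon\le\frac1\ell\int_0^\ell\log\frac1{|F(u(x))|}\,dx\le\frac{200}\delta\Big(1+\log\frac{65}c\Big)\log24\le\frac K{1-r}\log\frac2c$$
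with an absolute constant $K$. This is the required lower bound. □
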